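\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem*{restated}{Theorem 2}

\newcommand{\calT}{\mathcal{T}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\dirs}{\mathbb{D}}
\newcommand{\quant}{\mathbb{Q}}
\newcommand{\ap}{\mathit{AP}}
\newcommand{\Exec}{\mathit{Exec}}
\newcommand{\linit}{l_\mathit{init}}
\newcommand{\swin}{s_\mathit{win}}
\newcommand{\slose}{s_\mathit{lose}}
\newcommand{\Greach}{\calG^\mathit{reach}_{\calT,\varphi}}
\newcommand{\Gsafe}{\calG^\mathit{safe}_{\calT,\varphi}}
\newcommand{\ltlX}{\mathsf{X}\,}

\title{A Direct Soundness Proof for\\ Planning-Based Hyperproperty Verification}
\author{Claude}
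\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hyperproperties constrain several executions of a system at once, and HyperLTL expresses them by quantifying over paths.
Beutner and Finkbeiner encode the verification of a HyperLTL formula on a finite-state system as a multi-agent planning problem.
For any quantifier prefix and any body recognized by a deterministic reachability automaton, they show that a strong plan implies the formula.
Their proof compiles the plan into Skolem functions and then reassembles the outputs of these functions into an execution of the plan.
In this paper, we give a two-paragraph proof of the same theorem that needs neither step.
We run the plan and restore the quantifiers from the inside out: an existential witness is already part of the execution, and a universal path can be exchanged without disturbing the paths before it.
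The same induction covers their encoding of safety bodies via strong cyclic plans.
\end{abstract}

\section{Introduction}\label{sec:intro}

A planner searches for a policy that leads to a goal.
For suitably constructed goals, such a policy certifies that a system satisfies a \emph{hyperproperty}.
In this paper, we give a short explanation of why this certificate is valid.

\paragraph{Hyperproperties and HyperLTL.}
Many security requirements compare executions with one another and are therefore hyperproperties \citep{CS08}.
HyperLTL \citep{CFKMRS14} states them by placing path quantifiers in front of an LTL formula, the \emph{body}.
For example,
\[
  \forall \pi_1.\, \exists \pi_2.\; \mathsf{G}\big((o_{\pi_1} \leftrightarrow o_{\pi_2}) \land \neg h_{\pi_2}\big)
\]
says that every sequence of outputs $o$ can also be produced with the secret input $h$ switched off.

\paragraph{HyperLTL Verification as Planning.}
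Given a finite-state system $\calT$ and a formula $\varphi$, \citet{BF24} run one copy of $\calT$ per quantifier.
Agents steer the existential copies, the universal copies move non-deterministically, and no agent sees a copy quantified after its own.
Their main theorem says that, if the body is a reachability property, a strong plan for this problem implies $\calT \models \varphi$.
The proof has three stages.
It \textbf{(1)} reduces satisfaction to the existence of a winning family of Skolem functions, \textbf{(2)} defines each function by a recursion that feeds path prefixes to a policy, and \textbf{(3)} checks that every tuple of paths permitted by these functions arises from an execution of the plan.

\paragraph{A Direct Proof.}
We prove the same theorem, under the same assumptions, without these stages.
Every tuple of paths that we consider is read off an execution of the plan, so there is no witness to construct and no tuple to turn back into an execution.
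In their place we need one observation: changing the moves of a universal copy does not affect the copies before it.
The proof uses only the definitions and is given in full in Section~\ref{sec:reach}.
The encoding and the two soundness theorems are due to Beutner and Finkbeiner; our contribution is the argument.

\section{High-Level Overview}\label{sec:overview}

We first illustrate the argument on a formula $\exists \pi_1.\, \forall \pi_2.\, \exists \pi_3.\, \psi$.
Each execution of a strong plan traces out three paths $p_1, p_2, p_3$ that satisfy $\psi$.

\paragraph{Existential Quantifiers.}
On each execution, the pair $p_1, p_2$ satisfies $\exists \pi_3.\, \psi$, because $p_3$ is a witness.
It does not matter how $p_3$ was computed.

\paragraph{Universal Quantifiers.}
Now run the plan again and guide the second copy along some other path $p$.
The third path may change, but the first agent notices nothing and produces $p_1$ once more.
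The previous paragraph applies to this execution as well, so $p_1, p$ satisfies $\exists \pi_3.\, \psi$.
As $p$ was arbitrary, $p_1$ satisfies $\forall \pi_2.\, \exists \pi_3.\, \psi$ and is thus a witness for the whole formula.

\section{Related Work}\label{sec:related}

\paragraph{Strategy-Based Verification.}
\citet{CFST19} replace existential choice by strategic choice.
They prove soundness for one quantifier alternation, taking the output of the strategy as the witness, and point to Skolemization for longer prefixes.
For $\forall^*\exists^*$ formulas, this approach was developed further using prophecies \citep{BF22} and coinduction \citep{CF25}.
Arbitrary prefixes are handled by the encoding of \citet{BF24}, which is the closest work to ours, and by the multiplayer games of \citet{BF25} and \citet{WZ25}.
All three turn winning strategies into Skolem functions.
The insight that soundness comes from hiding later paths from earlier agents belongs to this line of work, and our proof relies on it as well.

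\paragraph{Teams and Non-Interference.}
Our argument borrows two classical ideas.
Evaluating subformulas on a \emph{set} of assignments, in place of reasoning about strategies, goes back to the team semantics of \citet{Hodges97}; for us, this set consists of the executions of the plan.
The fact that one input cannot affect a given part of a system is non-interference in the sense of \citet{GM82}.
We use no results from either area.

\section{Preliminaries}\label{sec:prelim}

We work with the definitions of \citet{BF24}.
The sets $X^+$ and $X^\omega$ contain the non-empty finite and the infinite sequences over $X$, respectively.
Positions start at $0$.

\subsection{Non-Deterministic Planning}

\begin{definition}[\citealp{BSZ13}]
A \emph{QDec-POMDP} $(I, S, S_0, \{A_i\}, \delta, \{\Omega_i\}, \{\omega_i\}, G)$ has finite sets of agents $I$ and states $S$, with initial states $S_0 \subseteq S$ and goal states $G \subseteq S$.
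Agent $i$ has a finite action set $A_i$ and an observation function $\omega_i : S \to \Omega_i$ into a finite set.
The function $\delta : S \times \prod_{i \in I} A_i \to 2^S$ gives the possible successors.
\end{definition}

A \emph{joint policy} $\{f_i\}$ consists of one function $f_i : \Omega_i^+ \to A_i$ per agent.
The set $\Exec(\{f_i\})$ contains the sequences $s_0 \cdots s_m$ with $s_0 \in S_0$ and
\[
  s_{k+1} \in \delta\big(s_k, \{f_i(\omega_i(s_0) \cdots \omega_i(s_k))\}_{i \in I}\big) \quad \text{for all } k < m.
\]
The policy is a \emph{strong plan} if, for some $N$, all sequences in $\Exec(\{f_i\})$ of length at least $N$ visit $G$.
It is a \emph{strong cyclic plan} if each sequence in $\Exec(\{f_i\})$ visits $G$ or has an extension in $\Exec(\{f_i\})$ that does \citep[cf.][]{CPRT03}.

\subsection{Transition Systems}

A transition system $\calT = (L, \linit, \dirs, \kappa, \ell)$ over atomic propositions $\ap$ has a finite set $L$ of locations, an initial location $\linit$, a finite non-empty set $\dirs$ of directions,\footnote{Nothing is lost by excluding $\dirs = \emptyset$. In that case the encodings below have a joint policy only if all quantifiers are universal, and then the formula holds vacuously.}
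a transition function $\kappa : L \times \dirs \to L$, and a labeling $\ell : L \to 2^\ap$.
A sequence $d \in \dirs^\omega$ \emph{generates} the sequence $p \in L^\omega$ with $p(0) = \linit$ and $p(k+1) = \kappa(p(k), d(k))$.
The \emph{paths} of $\calT$ are the sequences generated in this way.

\subsection{HyperLTL}

A HyperLTL formula has the form $\varphi = \quant_1 \pi_1 \ldots \quant_n \pi_n.\, \psi$, where $\quant_i \in \{\forall, \exists\}$ and $\psi$ is an LTL formula over atoms $a_{\pi_i}$ with $a \in \ap$ and $1 \le i \le n$.
We call the index $i$ universal or existential according to $\quant_i$.
For $0 \le i \le n$, let
\[
  \varphi_i := \quant_{i+1} \pi_{i+1} \ldots \quant_n \pi_n.\, \psi ,
\]
so that $\varphi_0 = \varphi$ and $\varphi_n = \psi$.
Locations $l_1, \ldots, l_n$ determine the letter $\lambda(l_1, \ldots, l_n) := \{a_{\pi_i} \mid 1 \le i \le n,\ a \in \ell(l_i)\}$.
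The \emph{word} of paths $p_1, \ldots, p_n$ has the letter $\lambda(p_1(k), \ldots, p_n(k))$ at position $k$.
We write $(p_1, \ldots, p_n) \models \varphi_n$ if this word satisfies $\psi$ in the usual LTL semantics.
For $i \ge 1$, we write $(p_1, \ldots, p_{i-1}) \models \varphi_{i-1}$ if $(p_1, \ldots, p_{i-1}, p) \models \varphi_i$ holds for some path $p$ (when $\quant_i = \exists$) or for all paths $p$ (when $\quant_i = \forall$).
Finally, $\calT \models \varphi$ means that the empty tuple satisfies $\varphi_0$.

\section{Soundness of Verification via Planning}\label{sec:main}

We fix $\calT$ and $\varphi$ as above, with no restriction on the quantifier prefix.
Reachability bodies are treated in Section~\ref{sec:reach} and safety bodies in Section~\ref{sec:safety}.

\subsection{Soundness for Temporal Reachability}\label{sec:reach}

\paragraph{DFA.}
Let $\calA_\psi = (Q_\psi, q_{0,\psi}, \varrho_\psi, F_\psi)$ be a deterministic finite automaton, with initial state $q_{0,\psi}$, transition function $\varrho_\psi$, and marked states $F_\psi$, whose letters are sets of atoms.
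We call $\varphi$ a \emph{temporal reachability formula} if it comes with such an automaton whose run on an infinite word visits $F_\psi$ exactly when the word satisfies $\psi$.

\paragraph{Planning Encoding.}
The planning problem runs $n$ copies of $\calT$ alongside $\calA_\psi$.

\begin{definition}[\citealp{BF24}]\label{def:reach}
The agents of the QDec-POMDP $\Greach$ are the existential indices, $I := \{i \mid \quant_i = \exists\}$.
Its other components are
\begin{align*}
  S &:= L^n \times Q_\psi, & S_0 &:= \{\langle \linit, \ldots, \linit, q_{0,\psi} \rangle\}, & G &:= L^n \times F_\psi, \\
  A_i &:= \dirs, & \omega_i(\langle l_1, \ldots, l_n, q \rangle) &:= \langle l_1, \ldots, l_i \rangle, & \Omega_i &:= L^i,
\end{align*}
and
\begin{multline*}
  \delta\big(\langle l_1, \ldots, l_n, q \rangle, \{d_i\}_{i \in I}\big) := \\
  \big\{ \langle \kappa(l_1, d_1), \ldots, \kappa(l_n, d_n), \varrho_\psi(q, \lambda(l_1, \ldots, l_n)) \rangle \;\big|\; d_j \in \dirs \text{ for all } j \notin I \big\}.
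\end{multline*}
\end{definition}

In each step, every copy takes one direction.
For an existential copy, this direction is the action of its agent.
The directions of the universal copies are unconstrained, and they are the only source of non-determinism.

\begin{theorem}\label{thm:reach}
For every temporal reachability formula $\varphi$, the existence of a strong plan for $\Greach$ implies $\calT \models \varphi$.
\end{theorem}

\begin{proof}
Let $\{f_i\}$ be a strong plan.

\smallskip\noindent\textbf{Running the Plan.}
A \emph{scenario} $e$ fixes a sequence $e_j \in \dirs^\omega$ for each universal index $j$.
Execute the plan, letting each universal copy $j$ take direction $e_j(k)$ in step $k$.
This gives an infinite sequence of states whose non-empty prefixes lie in $\Exec(\{f_i\})$.
By the definition of $\delta$, its components are paths $p^e_1, \ldots, p^e_n$ of $\calT$ and the run of $\calA_\psi$ on their word.
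The plan is strong, so this run visits $F_\psi$.
Hence the statement
\begin{equation}
  (p^e_1, \ldots, p^e_i) \models \varphi_i \quad \text{for every scenario } e \tag{$H_i$}
\end{equation}
holds for $i = n$.
As a scenario exists, $(H_0)$ gives $\calT \models \varphi$.
It thus suffices to derive $(H_{i-1})$ from $(H_i)$.

\smallskip\noindent\textbf{Restoring a Quantifier.}
Assume $(H_i)$ and fix $e$; we show $(p^e_1, \ldots, p^e_{i-1}) \models \varphi_{i-1}$.
If $\quant_i = \exists$, then $p^e_i$ is a witness.
If $\quant_i = \forall$, take any path $p$, and obtain $e'$ from $e$ by replacing $e_i$ with a sequence that generates $p$.
Then $p^{e'}_i = p$.
The first $i-1$ paths are the same under $e$ and $e'$: they start in $\linit$, and if they agree up to position $k$, then each copy $j < i$ takes the same direction in step $k$, either because $e_j = e'_j$ or because agent $j$ observes only these paths.
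So $(H_i)$, applied to $e'$, yields $(p^e_1, \ldots, p^e_{i-1}, p) \models \varphi_i$, as required.
\end{proof}

\begin{remark}\label{rem:general}
The goal and the automaton serve only to establish $(H_n)$.
The rest of the proof shows that $(H_n)$ implies $\calT \models \varphi$ for \emph{any} joint policy and any body $\psi$.
The observation functions enter in a single sentence, in the universal case.
\end{remark}

\begin{example}
That sentence is essential, as the following variant of an example of \citet{BF25} shows.
Let $\calT$ have two locations, exactly one of them labeled with $a$, and all four transitions between them.
The formula $\exists \pi_1.\, \forall \pi_2.\, (\ltlX \ltlX a_{\pi_1}) \leftrightarrow (\ltlX a_{\pi_2})$ is false on $\calT$.
If agent $1$ could see the second copy, it could imitate that copy one step later and would have a strong plan.
Both $(H_2)$ and the existential case would be unaffected, but changing $e_2$ could now change the first path, and $(H_1)$ would fail.
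\end{example}

\subsection{Soundness for Temporal Safety}\label{sec:safety}

We call $\varphi$ a \emph{temporal safety formula} if it comes with a deterministic automaton $\calA_\psi$ whose run on an infinite word \emph{avoids} $F_\psi$ exactly when the word satisfies $\psi$.
For such formulas, \citet{BF24} modify Definition~\ref{def:reach} to obtain a problem $\Gsafe$.
Marked states lead to a dead end, and all other states of the product have the goal as an additional possible successor.
Appendix~\ref{app:safety} contains the formal definition.

\begin{theorem}\label{thm:safe}
For every temporal safety formula $\varphi$, the existence of a strong cyclic plan for $\Gsafe$ implies $\calT \models \varphi$.
\end{theorem}

\begin{proof}[Proof Sketch]
A strong cyclic plan never meets $F_\psi$, since the goal would become unreachable.
This gives $(H_n)$, and Remark~\ref{rem:general} applies.
See Appendix~\ref{app:safety} for the complete proof.
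\end{proof}

\subsection{Soundness for Classical, FOND, and POND Planning}\label{sec:blocks}

For simple prefixes, \citet{BF24} pass to a single agent, which in the $\forall^*\exists^*$ case sees the entire state.
Our proof also justifies this step.
A \emph{block} is a maximal interval of existential indices.

\begin{corollary}
Theorems~\ref{thm:reach} and~\ref{thm:safe} remain true if one agent controls all copies in a block and observes all locations up to the end of that block.
The agent of a block that ends at $n$ may observe the entire state.
\end{corollary}

\begin{proof}
The scenarios and $(H_n)$ are obtained as before.
In the universal case, an existential index $j < i$ lies in a block that ends before $i$, because $i$ is universal.
The agent steering copy $j$ therefore still observes only the first $i-1$ paths.
\end{proof}

This yields fully observable non-deterministic (FOND) problems for $\forall^*\exists^*$ prefixes and partially observable (POND) problems for $\forall^*\exists^*\forall^*$ prefixes.
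For $\exists^*$ reachability formulas, it yields classical planning problems.

\section{Conclusion}

We have reproved the soundness of the reachability and safety encodings of \citet{BF24}, for arbitrary quantifier prefixes, by one induction over the prefix.
The proof works directly with the executions of a plan and dispenses with Skolem functions.
It also isolates what the induction needs from an encoding: each universal path can be chosen freely without changing the paths quantified before it.

\appendix

\section{Correctness Proof for Temporal Safety}\label{app:safety}

Let $\varphi$ be a temporal safety formula with automaton $\calA_\psi$.
We write $\calG$ for the QDec-POMDP that Definition~\ref{def:reach} builds from $\calA_\psi$, and $\delta$ for its transition function.

\begin{definition}[\citealp{BF24}]
The QDec-POMDP $\Gsafe$ extends $\calG$ by two absorbing states $\swin$ and $\slose$, and its only goal state is $\swin$.
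Under a joint action $\vec d$, a state $s = \langle l_1, \ldots, l_n, q \rangle$ has the successors $\delta(s, \vec d) \cup \{\swin\}$ if $q \notin F_\psi$, and the single successor $\slose$ if $q \in F_\psi$.
\end{definition}

The observations in the two new states can be chosen arbitrarily, as the proof does not depend on them.

\begin{restated}
For every temporal safety formula $\varphi$, the existence of a strong cyclic plan for $\Gsafe$ implies $\calT \models \varphi$.
\end{restated}

\begin{proof}
A strong cyclic plan for $\Gsafe$ is also a joint policy for $\calG$.
Execute it in $\calG$ under a scenario $e$, as in the proof of Theorem~\ref{thm:reach}.
Suppose that the automaton component visits $F_\psi$, and cut the execution at the first such visit.
The earlier states keep all their transitions in $\Gsafe$, so this finite sequence is an execution of the plan in $\Gsafe$ as well.
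It does not contain $\swin$, and it can only be continued by $\slose$.
This contradicts the definition of a strong cyclic plan.

Hence, in every scenario $e$, the run of $\calA_\psi$ on the word of $p^e_1, \ldots, p^e_n$ avoids $F_\psi$.
This is $(H_n)$, and $\calT \models \varphi$ follows by Remark~\ref{rem:general}.
\end{proof}

\end{document}
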